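# Inverse Frequency Makes the Subtree Kernel Bayes-Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azaïs and Ingels observed that the accuracy of the subtree kernel depends heavily on its weight function, and conjectured that subtrees shared by two classes should receive no weight. We identify an asymptotically optimal weight function. Up to a slowly growing size, it gives a subtree $\tau$ the weight $|\tau|^{-1/2}$ divided by the frequency of $\tau$ in the training data. With this weight, the nearest-centroid rule attains the Bayes risk as the trees and the training set grow. The convergence is uniform over all pairs of classes generated by a latent-variable tree grammar with parameters in a compact set. The trees may be ordered or unordered, and the grammar need be neither known nor identifiable. With an exponent $\beta<1/2$ in place of $1/2$, the efficiency is $\Gamma(1-\beta)/(\sqrt\pi\,\Gamma(3/2-\beta))$ for every grammar. Finally, we exhibit problems of arbitrarily small Bayes risk on which exponential weights make the same rule almost useless, and others on which discarding shared subtrees makes every kernel classifier useless. The conjecture therefore fails in general.

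## 1. Introduction

### 1.1 Weights in tree kernels

Convolution kernels compare two trees through the pieces they have in common (Collins and Duffy, 2001). In the subtree kernel of Vishwanathan and Smola (2002), a piece is a vertex together with all its descendants. These pieces are nested, so the same information is counted many times. The usual remedy is a weight that decays exponentially with the height.

Azaïs and Ingels (2020) showed that other weights can do much better. In a model of two randomly edited templates, they argued that leaves should have weight zero, and they conjectured the same for every subtree present in two classes. This led to their discriminance weight, which is learned from the data. Their work leaves two questions open. Which weight is best? With that weight, how far is the subtree kernel from the best of all classifiers?

Weights have also been learned by Beck et al. (2015) for tree kernels and by Nguyen et al. (2021) for graph kernels. The latter prove a generalization bound, which does not compare the kernel with the Bayes rule.

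Frequency-based weights are an old idea, and Vishwanathan and Smola mention them as an option. For $n$-grams of fixed length, Campbell et al. (2003) obtain the inverse frequency by linearizing a likelihood ratio. Saunders et al. (2002) relate string kernels to the Fisher kernel of Jaakkola and Haussler (1998). We start from the same linearization. It does not by itself handle nested features or hidden variables.

Model-based inference on large trees is studied by Bharath et al. (2017) and, for a model with hidden types, by Azaïs and Henry (2021). We know of no earlier weight for the subtree kernel that provably matches the likelihood-ratio test on such models.

### 1.2 Subtree kernel and centroid rule

Trees are finite and rooted, with labels in a finite alphabet, which may have a single letter. They are either all ordered or all unordered. We write $|T|$ for the number of vertices of $T$, $T[v]$ for the subtree rooted at $v$, and $N_\tau(T)$ for the number of subtrees isomorphic to $\tau$. For nonnegative weights $w$, the subtree kernel is
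$$K_w(T,T')=\sum_\tau w_\tau N_\tau(T)N_\tau(T').$$

The training set contains $m$ independent trees from each of the classes $0$ and $1$. Let $\hat\mu_i(\tau)$ be the average of $N_\tau$ over the training trees of class $i$, and let $\hat\mu=(\hat\mu_0+\hat\mu_1)/2$. The *centroid rule* assigns a new tree $T$ to class $1$ when
$$D(T)=\sum_\tau w_\tau\big(\hat\mu_1(\tau)-\hat\mu_0(\tau)\big)\big(N_\tau(T)-\hat\mu(\tau)\big)\tag{1}$$
is positive. It selects the class whose mean is nearer in the feature space. Up to an offset, it is the rule of Balcan et al. (2008) analyzed by Azaïs and Ingels.

The *inverse-frequency weight* with exponent $\beta$ and cutoff $R$ is
$$w_\tau=\frac{1}{|\tau|^{\beta}\,\hat\mu(\tau)}\quad\text{if }|\tau|\le R\text{ and }\hat\mu(\tau)>0,\qquad w_\tau=0\quad\text{otherwise}.\tag{2}$$
It uses neither a model nor the classes of the training trees.

### 1.3 Aim of the paper

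We make three contributions.

1. For $\beta=1/2$, the weight (2) is asymptotically Bayes-optimal, uniformly over all pairs of classes in a general model with hidden types (Theorem 3). The main step is a description of the likelihood ratio that remains valid where the model is not identifiable (Section 3).

2. We compute the exact loss for every $\beta<1/2$ (Theorem 4). It does not depend on the model. For instance, plain inverse frequency has efficiency $2/\pi$. Exponents above $1/2$ also lose information (Remark 11). Both theorems are proved in Section 4.

3. Exponential and discriminance weights can be arbitrarily close to random guessing on problems that (2) solves almost perfectly (Section 5). This disproves the general conjecture of Azaïs and Ingels.

Section 6 discusses the scope of the results. The longer proofs are in Appendices A–D.

## 2. Theoretical study

### 2.1 A stochastic model of tree data with hidden types

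A *grammar* consists of finitely many *types*, each carrying a label, and finitely many *rules* $a\to b_1\cdots b_d$ with $d\ge0$. A *derivation* is a finite ordered tree of types in which every vertex forms a rule with its children. Every type is assumed to be the root of some derivation. It is *recursive* if it is the root of infinitely many. We impose three conditions.

1. Every recursive type is the root of derivations of all large sizes.
2. Every type can be reached from every recursive type, and some rule has at least two recursive children.
3. Whether $a\to b_1\cdots b_d$ is a rule depends only on the labels of $a,b_1,\dots,b_d$.

A parameter $\theta$ assigns a real number to each rule. The weight of a derivation is the product of $e^{\theta_{\rm rule}}$ over its vertices.

We fix a compact set $\Theta$ of parameters. The constants $c,C>0$, and those implied by $O(\cdot)$, may change from line to line. They depend only on the grammar, on $\Theta$, and on fixed exponents such as $\beta$. Sizes for which there is no derivation are ignored.

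We use the following theorem (Drmota, 2009, Section 2.2.5; Drmota et al., 2011, Section 3). Let $y=F(x,y,u)$ be a polynomial system with nonnegative coefficients, strongly connected and not affine in $y$, with $F(0,y,u)=0$. Suppose that for positive $u$, all components of its power series solution have positive coefficients at all large orders. Then, uniformly in a complex neighborhood of each positive $u$,
$$[x^s]\,y_a=\kappa_a(u)\rho(u)^{-s}s^{-3/2}\big(1+O(1/s)\big),\tag{3}$$
where $\kappa_a$ and $\rho$ are holomorphic, and positive at positive $u$. Consequently the counts marked by $u$ have means and covariances linear in $s$ up to $O(1)$, and jointly Gaussian fluctuations. These statements are locally uniform in $u$. The slopes are analytic and do not depend on $a$.

The theorem applies to the generating functions of the recursive types, with $u=e^\theta$. It also applies when all subtrees up to a fixed size are marked: take as unknowns the generating functions of the larger derivations. We set $\kappa_a=0$ for the other types.

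Let $z(t)$ be $\rho^{|t|}$ times the weight of the derivation $t$. Let $\mathbb P_{s,a}$ be the law proportional to $z$ on derivations of size $s$ and root type $a$. For a set $B$ of derivations, $N_B$ counts the subtrees that belong to $B$.

**Proposition 1.** *There are positive analytic functions $\nu_a(\theta)$ such that $\pi(t)=\nu_a z(t)$, where $a$ is the root type of $t$, is a probability distribution. If all members of $B$ have size $s\le n$, then under each $\mathbb P_{n,a}$,*
$$\mathbb EN_B\le Cn\pi(B)\sqrt{\frac n{n-s+1}},\qquad \operatorname{Var}N_B\le C\,\mathbb EN_B,\tag{4}$$
*and $\mathbb EN_B=n\pi(B)(1+O(s/n))$ if $s\le n/2$.*

**Proof.** See Appendix A. ∎

Thus $\pi=\pi_\theta$ gives the limiting frequencies of subtrees. It is the fringe distribution of Aldous (1991). We write $\pi(s,a)$ for the mass of derivations of size $s$ and root type $a$, and $\pi(s)=\sum_a\pi(s,a)$. By (3),
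$$\pi(s)=\gamma s^{-3/2}(1+O(1/s)),\qquad \gamma=\sum_a\nu_a\kappa_a .$$

The two classes are given by arbitrary parameters $\theta_0,\theta_1\in\Theta$. To generate a tree of class $i$, draw a derivation from $\pi_i=\pi_{\theta_i}$ conditioned on having size $n$. Then replace the types by their labels and, in the unordered case, forget the order. For an observed tree $\tau$, $\pi_i(\tau)$ is the total mass of its derivations.

**Remark 2.** With one type, this is a conditioned Galton–Watson tree with a bounded aperiodic offspring law. With one type per label, it is a multitype tree, or a parse tree of a probabilistic grammar. With several types per label, it is a grammar with latent annotations (Matsuzaki et al., 2005). Drawing the root according to $\pi$ is the analogue of stationarity for a hidden Markov chain. It prevents the classes from differing only near the root.

### 2.2 Theoretical guarantees

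The test tree belongs to each class with probability $1/2$. Let $\mathrm{err}_{\beta,R}$ be the error probability of the centroid rule with weight (2), averaged over the training set. Let $\mathrm{err}^*$ be the Bayes risk, that is, the least error of a rule that sees the whole observed tree and knows the grammar, $\theta_0$ and $\theta_1$.

**Theorem 3.** *For all $R\ge2$, $m\ge1$ and all large $n$,*
$$\sup_{\theta_0,\theta_1\in\Theta}\big(\mathrm{err}_{1/2,R}-\mathrm{err}^*\big)\le \frac{C}{(\log R)^{1/3}}+\frac{C^R}{\min(m,n)^{1/10}}.$$
*In particular, for $R=\lceil\sqrt{\log\min(m,n)}\,\rceil$, the left side tends to $0$ as $m,n\to\infty$.*

The uniformity is the substance of the statement. Two fixed classes with different subtree frequencies eventually become easy to separate. The supremum includes, for every $n$, the pairs at the limit of what can be distinguished.

Let $\Phi$ be the standard normal distribution function.

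**Theorem 4.** *For $\beta\le1/2$, put*
$$e(\beta)=\frac{\Gamma(1-\beta)}{\sqrt\pi\;\Gamma(3/2-\beta)}.$$
*Then*
$$\lim_{R\to\infty}\ \limsup_{m,n\to\infty}\ \sup_{\theta_0,\theta_1\in\Theta}\Big|\mathrm{err}_{\beta,R}-\Phi\big(\sqrt{e(\beta)}\;\Phi^{-1}(\mathrm{err}^*)\big)\Big|=0.$$

We have $e(0)=2/\pi$, $e(1/2)=1$, and $e(\beta)<1$ for $\beta<1/2$.

## 3. The likelihood ratio of two grammars

Put $\Lambda(\tau)=\log(\pi_1(\tau)/\pi_0(\tau))$. We also regard $\Lambda$ as a function of derivations, through their observed trees. The log-likelihood ratio for trees of size $s$ is
$$L=\Lambda-\log\big(\pi_1(s)/\pi_0(s)\big).$$

The *toll* of a function $F$ is $t\mapsto F(t)-\sum_jF(t_j)$, where the $t_j$ are the subtrees at the children of the root. Summing the toll over all subtrees of $t$ gives back $F(t)$. Let $\varphi$ be the toll of $\Lambda$.

### 3.1 Locality

Distant parameters can define almost identical classes. We therefore need estimates proportional to an observable distance, and not to $|\theta_1-\theta_0|$.

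**Proposition 5.** *There are an integer $R_0$ and a number $q\in(0,1)$ with the following properties. Put*
$$\delta=\max_{|\tau|\le R_0}|\pi_1(\tau)-\pi_0(\tau)|,\qquad W(t)=\max_{v\in t}\sum_{x\in t[v]}q^{\operatorname{dist}(v,x)}.$$
*Then $|\varphi(t)|\le C\delta W(t)^C$. If $t$ and $t'$ coincide up to depth $j\ge1$, then*
$$|\varphi(t)-\varphi(t')|\le C\delta q^j\big(W(t)+W(t')\big)^C.\tag{5}$$
*Moreover, $|\log(\pi_1(s)/\pi_0(s))|\le C\delta$ for all $s$.*

**Proof.** See Appendix B. ∎

In particular, $|\Lambda(\tau)|\le C\delta|\tau|^C$, $L=\Lambda+O(\delta)$, and $\gamma(\theta_1)-\gamma(\theta_0)=O(\delta)$. If $\delta=0$, the classes coincide and both theorems are trivial. We assume $\delta>0$ from now on.

### 3.2 Mean and fluctuations

Fix a class. For a vertex $x$ of a random derivation $T$ of size $n$, let $a_x$ be its type and $s_x=|T[x]|$. Summing (4) gives, for $r\ge0$,
$$\mathbb E\sum_{x:\,s_x>r}s_x^{1/4}\le Cn(r+1)^{-1/4}.\tag{6}$$

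For $t$ of size $s$ and root type $a$, put
$$\tilde\Lambda(t)=\Lambda(t)-\mathbb E_{s,a}\Lambda,\qquad V(t)=\operatorname{Var}_{s,a}\Lambda.$$
Let $\tilde\varphi$ and $\chi$ be their tolls, and write $\tilde\varphi_x=\tilde\varphi(T[x])$. A family $(Y_x)$ is *predictable* if $Y_x$ is a function of the types and subtree sizes of $x$ and its ancestors. An *$r$-block* is a maximal subtree of size at most $r$.

**Proposition 6.** *The following hold in each class.*

*(a) The number $\bar\varphi=\sum_t\pi(t)\varphi(t)$ is $O(\delta)$, and $h(s,a):=\mathbb E_{s,a}\Lambda-\bar\varphi s=O(\delta s^{1/8})$.*

*(b) We have $\mathbb E_{n,a}\tilde\Lambda^4\le C\delta^4n^2$. For predictable $Y$, the sum $\sum_xY_x\tilde\varphi_x$ is centered and*
$$\operatorname{Var}\sum_xY_x\tilde\varphi_x\le C\delta^2\,\mathbb E\sum_xY_x^2s_x^{1/4}.\tag{7}$$
*If $Y$ is also constant on each $r$-block and zero elsewhere, this variance equals $\mathbb E\sum_xY_x^2\chi(T[x])$.*

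*(c) The sums $\sum_{|t|\le r}\pi(t)\chi(t)$ converge to a number $\sigma^2$ with error $O(\delta^2r^{-1/8})$. At size $n$,*
$$\operatorname{Var}\Lambda=n\big(\sigma^2+O(\delta^2n^{-1/24})\big).$$

**Proof.** See Appendix C. ∎

For one type, related estimates for local and almost local tolls are due to Janson (2016) and Ralaivaosaona et al. (2020).

### 3.3 Comparison of the two classes

A subscript $i$ now indicates the class. The sign $\pm$ is $+$ in class $1$ and $-$ in class $0$. We write $\sigma^2=\sigma_1^2$.

**Proposition 7.** *If $\delta$ is small enough, then*
$$c\delta^2\le\sigma^2\le C\delta^2,\qquad \sigma_0^2=\sigma^2+O(\delta^{2+c}),\qquad \bar\varphi_i=\pm\sigma^2/2+O(\delta^{2+c}).$$

**Proof.** These quantities do not depend on the size of the tree, so we may compute them at a convenient size. We have $\mathbb E_1L\ge0\ge\mathbb E_0L$ at every size. Hence $J=\bar\varphi_1-\bar\varphi_0$ lies in $[0,C\delta]$. Take $s=\lceil\min(\delta^{-3/2},1/J)\rceil$, and let $P_0,P_1$ be the laws of the observed tree at size $s$.

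By Proposition 6(a), $\mathbb E_1L-\mathbb E_0L=Js+O(\delta s^{1/8})\le C$. The Bretagnolle–Huber inequality $\sum\min(P_0,P_1)\ge\frac12e^{-\mathbb E_1L}$ then gives
$$c\,(\mathbb E_1L-\mathbb E_0L)\le\mathbb E_1|L-\mathbb E_1L|+\mathbb E_0|L-\mathbb E_0L|\le C\eta,$$
where $\eta=\delta\sqrt s\le C\delta^{1/4}$. Thus $Js<1$, which forces $s=\lceil\delta^{-3/2}\rceil$. It also follows that $|\mathbb E_iL|\le C\eta$, and so $\mathbb E_iL^4\le C\eta^4$.

The density of $P_i$ with respect to $\bar P=(P_0+P_1)/2$ is $1\pm\tanh(L/2)$. In particular $\bar{\mathbb E}\tanh(L/2)=0$, so $\bar{\mathbb E}L=O(\eta^3)$. Expanding $\tanh$ again,
$$\mathbb E_iL=\pm\tfrac12\bar{\mathbb E}L^2+O(\eta^3),\qquad \operatorname{Var}_iL=\bar{\mathbb E}L^2+O(\eta^3).$$
Dividing by $s$ and using Proposition 6 proves everything except the lower bound.

For the lower bound, choose $\tau$ attaining the maximum that defines $\delta$. By Proposition 1, the two means of $N_\tau$ differ by $s\delta+O(1)\ge s\delta/2$. Its variance under $\bar P$ is $O(s+s^2\delta^2)=O(s)$. Hence
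$$s\delta/2\le2\big|\bar{\mathbb E}\big[(N_\tau-\bar{\mathbb E}N_\tau)\tanh(L/2)\big]\big|\le C\big(s\,\bar{\mathbb E}L^2\big)^{1/2}.$$
So $\bar{\mathbb E}L^2\ge cs\delta^2$, as required. ∎

## 4. Inverse-frequency weight function

Put $\omega_s=s^{-\beta}\mathbf 1_{s\le R}$ and $H=\delta\sqrt n$. For close classes, (1) is approximately
$$D^*=\sum_\tau\omega_{|\tau|}\Lambda(\tau)\Big(N_\tau(T)-n\,\frac{\pi_0(\tau)+\pi_1(\tau)}2\Big).$$
Up to a constant, this is a weighted sum of the log-likelihood ratios of the subtrees of $T$. The information at a vertex $x$ is counted with multiplicity
$$X_x=\sum_{v:\,x\in T[v]}\omega_{s_v}.$$
The family $X$ is predictable. We show that for $\beta=1/2$ it is almost constant.

### 4.1 How often a vertex is counted

**Lemma 8.** *Let $n\ge2R$, and let $t$ be a derivation of size $k\le R$ and root type $b$. For $l=1,2$,*
$$\mathbb E\sum_{x:\,T[x]=t}X_x^l=n\pi(t)A_l(k,b)\big(1+O(R/n)\big),$$
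*where $A_l$ does not depend on $n$ and satisfies the following, uniformly in $\theta$.*

*(a) If $\beta=1/2$, then $A_1=\gamma\log(R/k)+O(1)$ and $A_2=\gamma^2\log^2(R/k)+O(\log R)$.*

*(b) If $\alpha=1/2-\beta>0$, then $A_l=O(R^{l\alpha})$. For fixed $k$, $A_2/R^{2\alpha}\to\gamma^2\mathrm B(\alpha,\frac12)/\alpha$ as $R\to\infty$, where $\mathrm B$ is the Beta function.*

**Proof.** Let $Q_{ab}(j)$ be the total $z$-weight of derivations with root type $a$, one hole of type $b$, and $j$ other vertices. Put $U_{ba}(j)=\nu_aQ_{ab}(j)/\nu_b$. Then $U(0)$ is the identity matrix, and (12) in Appendix A gives
$$\sum_aU_{ba}(j)=\gamma j^{-1/2}+O(j^{-3/2})\quad\text{for every }b.\tag{8}$$
Cut the tree at $x$ and at one or two of its ancestors, and apply Proposition 1 to the largest of the marked subtrees. This gives the stated formula with
$$A_1(k,b)=\sum_{s\ge k}\sum_a\omega_sU_{ba}(s-k),\qquad A_2(k,b)=\sum_{s\ge k}\sum_a\omega_sU_{ba}(s-k)\big(2A_1(s,a)-\omega_s\big).$$

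For (a), (8) shows that $\sum_{s\ge k}\big|s^{-1/2}\sum_aU_{ba}(s-k)-\gamma/s\big|\le C$, as one sees by splitting at $s=2k$. The estimate of $A_1$ follows. Then
$$A_2=2\gamma^2\sum_{s=k}^R\frac{\log(R/s)}s+O(\log R),$$
which gives the second estimate.

For (b), the upper bounds are immediate from (8). Since $\max_s\omega_s=o(R^\alpha)$, the diagonal terms and the errors in (8) contribute $o(R^{2\alpha})$ to $A_2$. The remaining sum, divided by $R^{2\alpha}$, converges to
$$2\gamma^2\iint_{0<u<v<1}u^{\alpha-1}v^{\alpha-1/2}(v-u)^{-1/2}\,du\,dv=\gamma^2\mathrm B(\alpha,\tfrac12)/\alpha.\qquad∎$$

### 4.2 Effect of the training set

Put $\zeta=\min(m,n)^{-1/10}$. We assume that $R\ge R_0$ is large and that $C_1^R\zeta\le1$ for a large constant $C_1$. Otherwise Theorem 3 is trivial. In Theorem 4 these assumptions eventually hold.

**Lemma 9.** *Outside an event of probability at most $C^R\zeta$, the prediction is correct if $H\ge\zeta^{-2}$, and $|D-D^*|\le C^R\zeta$ if $H<\zeta^{-2}$. In the second case, $\delta\le\zeta^3$ and*
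$$\mathbb E_iD^*=\pm\frac{n\sigma^2\gamma}2\sum_{s\le R}s^{-\beta-1/2}\big(1+O(s^{-c})\big)+O(C^R\delta).\tag{9}$$

**Proof.** At most $C^R$ trees of size at most $R$ can occur, and each has $\pi_i(\tau)\ge C^{-R}$. Let $T$ have class $i$. By Proposition 1 and Chebyshev's inequality, outside an event of probability $C^R\zeta^2$, all these trees satisfy
$$|\hat\mu_j(\tau)-n\pi_j(\tau)|\le\zeta^3\sqrt n\quad(j=0,1),\qquad|N_\tau(T)-n\pi_i(\tau)|\le\zeta^{-1}\sqrt n.$$
Their weights then lie between $C^{-R}/n$ and $C^R/n$.

In the norm of the feature space, $\|\hat\mu_1-\hat\mu_0\|\ge C^{-R}(H-2\zeta^3)$ and $\|N(T)-\hat\mu_i\|\le C^R/\zeta$. If $H\ge\zeta^{-2}$, the correct centroid is the nearer one.

If $H<\zeta^{-2}$, then $\delta\le\zeta^3$ and
$$\frac{\hat\mu_1-\hat\mu_0}{\hat\mu}=2\tanh\frac\Lambda2+O\Big(\frac{C^R\zeta^3}{\sqrt n}\Big)=\Lambda+O\Big(\frac{C^R\zeta^3}{\sqrt n}\Big).$$
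Also $|\Lambda(\tau)|\le C^R\zeta^{-2}/\sqrt n$ and $|N_\tau-\hat\mu(\tau)|\le C^R\zeta^{-2}\sqrt n$. Substitution in (1) gives $|D-D^*|\le C^R\zeta$.

Finally, Proposition 1 gives
$$\mathbb E_iD^*=\pm\frac n2\sum_\tau\omega_{|\tau|}\Lambda(\tau)\big(\pi_1(\tau)-\pi_0(\tau)\big)+O(C^R\delta).$$
Here $\pi_1-\pi_0=\pi_1\Lambda\,(1+O(C^R\delta))$. By Propositions 6 and 7, $\mathbb E_1\Lambda^2=s\sigma^2(1+O(s^{-c}))$ at each size $s\le R$. This proves (9). ∎

Assume now that $H<\zeta^{-2}$. Since $\Lambda(T[v])=\sum_{x\in T[v]}\tilde\varphi_x+h(s_v,a_v)+\bar\varphi s_v$, we have in each class
$$D^*=\sum_xX_x\tilde\varphi_x+S,\qquad \operatorname{sd}(S)\le CH\sum_{s\le R}\omega_ss^{-5/8}.\tag{10}$$
Indeed, up to a constant, $S=\sum_v\omega_{s_v}(h(s_v,a_v)+\bar\varphi s_v)$. The bracket is $O(\delta s_v^{1/8})$, because $\bar\varphi=O(\delta^2)$ and $\delta R\le1$. By (4), the number of subtrees of given size $s$ and root type has standard deviation $O(\sqrt n\,s^{-3/4})$.

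### 4.3 Proof of Theorem 3

By Lemma 9 we may assume that $H<\zeta^{-2}$. Put $A=\gamma\log R$. Lemma 8(a) gives
$$A_2(k,b)-2AA_1(k,b)+A^2=\gamma^2\log^2k+O(\log R).$$
Sum this against $\pi(k,b)k^{1/4}=O(k^{-5/4})$, and use (6) for the vertices with $s_x>R$. We obtain
$$\mathbb E\sum_x(X_x-A)^2s_x^{1/4}\le Cn\log R.$$
Now apply (7) with $Y=X-A$. Together with (10) and Proposition 6(a), this yields $\operatorname{sd}(D^*/A-L)\le CH/\sqrt{\log R}$. The same $A$ can be used in both classes, since their values of $\gamma$ differ by $O(\delta)$.

By (9) and Propositions 6 and 7, both $\mathbb E_iD^*/A$ and $\mathbb E_iL$ equal $\pm n\sigma^2/2+O((H+H^2)/\log R)$. Hence, in each class,
$$\|D^*/A-L\|_2\le C\Big(\frac H{\sqrt{\log R}}+\frac{H^2}{\log R}\Big).\tag{11}$$

Suppose first that $H\le(\log R)^{1/6}$. The excess risk is the expectation of $|\tanh(L/2)|$ on the event that the centroid rule and the Bayes rule disagree. On that event, $|L|\le|D/A-L|$. By Lemma 9 and (11), the excess risk is at most $C(\log R)^{-1/3}+C^R\zeta$.

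Suppose next that $H>(\log R)^{1/6}$. Then $\pm\mathbb E_iD^*/A\ge cH^2$ by Proposition 7, and $\operatorname{sd}(D^*/A)\le CH$. By Chebyshev's inequality, the error itself is at most $C/H^2+C^R\zeta$. ∎

### 4.4 Proof of Theorem 4

By Theorem 3 we may assume that $\alpha=1/2-\beta>0$. Fix a large $R$, and consider any sequence of problems with $m,n\to\infty$. We pass to subsequences freely.

If $H\to0$, then $L\to0$ in $L^2$ and both errors tend to $1/2$. If $H\to\infty$, both errors tend to $0$. This follows from Lemma 9 and, when $H<\zeta^{-2}$, from the bounds $\pm\mathbb E_iD^*\ge cH^2$ and $\operatorname{sd}(D^*)\le C^RH$.

In the remaining case we may assume that $n\sigma^2\to I\in(0,\infty)$, and that $\theta_0$, $\theta_1$ and every $\sqrt n\,\Lambda(\tau)$ converge. By the central limit theorem following (3), $D^*$ is then asymptotically normal for every fixed exponent and cutoff. Applying (11) with arbitrarily large cutoffs shows that $L$ converges in law to $\mathcal N(\pm I/2,I)$. Thus $\mathrm{err}^*\to\Phi(-\sqrt I/2)$.

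We now compute the limiting moments of $D^*$. Below, $o(1)$ refers to $R\to\infty$. It is uniform over the sequence of problems because $\sigma^2\asymp\delta^2$. By (9), the limiting mean is
$$\pm\frac{I\gamma R^\alpha}{2\alpha}(1+o(1)).$$

For the variance, fix $r$ and put
$$X'_x=\mathbf 1_{s_x\le r}\sum_{v:\,x\in T[v],\ s_v>r}\omega_{s_v}.$$
This family is predictable and constant on $r$-blocks. By Proposition 6(b,c) and Lemma 8(b), the limiting variance of $\sum_xX'_x\tilde\varphi_x$ is
$$I\gamma^2R^{2\alpha}\,\frac{\mathrm B(\alpha,\frac12)}\alpha\,\big(1+O(r^{-1/8})+o(1)\big).$$
By (7) and Lemma 8(b), the variance of $\sum_x(X_x-X'_x)\tilde\varphi_x$ is at most $CH^2(C_r+R^{2\alpha}r^{-1/4})$, where $C_r$ does not depend on $R$. The term $S$ in (10) has standard deviation $H\cdot o(R^\alpha)$.

Let $R\to\infty$ and then $r\to\infty$. The ratio of the absolute mean to the standard deviation is
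$$\frac{\sqrt I}{2\sqrt{\alpha\mathrm B(\alpha,\frac12)}}(1+o(1))=\frac{\sqrt{e(\beta)I}}2(1+o(1)).$$
Since $\sup_{x>0}|\Phi(-x(1+\varepsilon))-\Phi(-x)|\to0$ as $\varepsilon\to0$, the theorem follows. ∎

## 5. Exponential and discriminance weights

Both counterexamples come from one family of ordered trees. The shape is uniform among the trees with $n$ vertices and outdegrees at most $2$. The labels are independent and belong to $\{\pm1,\pm2\}$. Let
$$p(\pm1)=(1-\eta)/2,\qquad p(\pm2)=\eta/2,$$
and let $g$ be an odd function of the label. In class $i$, the labels have law $p_i=p\,(1\pm g/\sqrt n)$.

This is an instance of our model. The types are the labels, and each rule $a\to b_1\cdots b_d$ with $d\le2$ has weight $p_i(a)/3$. The parameters stay in a compact set, and $\pi_i(\tau)=3^{-|\tau|}\prod_xp_i(a_x)$. By the ordinary central limit theorem,
$$\mathrm{err}^*\to\Phi\Big(-\big(\textstyle\sum pg^2\big)^{1/2}\Big).$$
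By Theorem 3, the weight (2) with $\beta=1/2$ and a slowly growing cutoff attains this limit.

### 5.1 Weights that depend on the shape

**Proposition 10.** *For every $\varepsilon>0$ there are $\eta$ and $g$ such that $\lim\mathrm{err}^*\le\varepsilon$, while the following holds. For every fixed bounded weight that depends only on the unlabeled shape, the error of the centroid rule has lower limit at least $1/2-\varepsilon$ as $m,n\to\infty$.*

This covers $w_\tau=\lambda^{\mathrm{height}(\tau)}$ for all $\lambda\in[0,1]$, with or without a zero weight on leaves.

**Proof.** Let $\pi$ refer to the label law $p$, and put $G(\tau)=\sum_xg(a_x)$. Let $D_R$ be the part of (1) with $|\tau|\le R$. We have $(\hat\mu_1-\hat\mu_0)/\sqrt n\to2\pi G$ in probability. Therefore $D_R/(2n)$ converges in law to $\mathcal N(\pm v_R,u_R^2)$, where
$$v_R=\sum_{|\tau|\le R}w_\tau\pi(\tau)^2G(\tau)^2,\qquad u_R^2=\lim\frac{\operatorname{Var}F}n,\qquad F=\sum_{|\tau|\le R}w_\tau\pi(\tau)G(\tau)N_\tau.$$
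The variance is taken under the label law $p$.

Let $B_R$ be the sum of $w\,9^{-s}s(\sum p^2)^{s-1}$ over the shapes of size $s\le R$. If all $B_R$ vanish, the error is $1/2$. Otherwise take $R$ with $B_R>0$. Since $g$ is odd, $v_R=B_R\sum p^2g^2$.

Put $G'(\tau)=\sum_x(pg)(a_x)$. The labels outside an occurrence of $\tau$ are independent of it, so $\operatorname{Cov}(N_\tau,G'(T))=G'(\tau)\,\mathbb EN_\tau$. Hence $\operatorname{Cov}(F,G'(T))/n\to B_R\sum p^3g^2$, while $\operatorname{Var}G'(T)=n\sum p^3g^2$. The Cauchy–Schwarz inequality gives
$$u_R\ge B_R\Big(\sum p^3g^2\Big)^{1/2},\qquad\frac{v_R}{u_R}\le\frac{\sum p^2g^2}{(\sum p^3g^2)^{1/2}}.$$

The $\chi^2$-divergence between the classes is bounded, so $(\mathbb E_1N_\tau-\mathbb E_0N_\tau)^2\le C\operatorname{Var}_0N_\tau$. By (4),
$$\mathbb E|D-D_R|\le C\|w\|_\infty\sum_{|\tau|>R}(\operatorname{Var}_0N_\tau+\operatorname{Var}_1N_\tau)\le C\|w\|_\infty\, nR^{-1/2}.$$
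As $u_R$ stays bounded away from $0$, this tail is negligible when $R\to\infty$. The lower limit of the error is thus at least $\Phi\big(-\sum p^2g^2/(\sum p^3g^2)^{1/2}\big)$.

Take $g(1)>0$ and $g(2)=b/\sqrt\eta$. The limiting Bayes risk is at most $\Phi(-b)$, and the last bound tends to $\Phi(-g(1))$ as $\eta\to0$. Choose $b$ large, $g(1)$ small, and then $\eta$ small. ∎

**Remark 11.** Exponents $\beta>1/2$ are not optimal either. Take $\eta=1/2$ and $|g|=b>0$. For the weight (2), the same computation has $F=\sum_xX_xg(a_x)$, and the limiting error is
$$\Phi\Big(-b\,\textstyle\sum\pi A_1\big/(\sum\pi A_2)^{1/2}\Big),$$
where the sums are over derivations. By (8), as $R\to\infty$, $A_1$ increases to a positive function that is $O(k^{1/2-\beta})$ at size $k$, hence not constant. Since $A_2\ge A_1^2$, the error stays bounded away from the Bayes risk $\Phi(-b)$.

### 5.2 Weight of shared subtrees

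**Proposition 12.** *Take $\eta=1/2$ and $|g|=b$, and suppose that $\log m=o(\log n)$. Consider any classifier that uses the test tree only through the counts $N_\tau(T)$ of subtrees that occur in some, but not all, of the training trees. Its error tends to $1/2$, although $\mathrm{err}^*\to\Phi(-b)$ and $b$ is arbitrary.*

**Proof.** See Appendix D. ∎

The discriminance weight vanishes on subtrees that occur in every training tree. So does any weight that is set to zero on subtrees seen in both classes. The proposition therefore applies to every algorithm that evaluates such a kernel between the test tree and the training trees, including a support vector machine. In particular, imposing the conjectured zeros on the optimal weight can raise its error from almost $0$ to $1/2$.

## 6. Concluding remarks

### 6.1 What the weight has to do

The two factors in (2) have separate roles. The inverse frequency turns the contribution of each subtree into a log-likelihood ratio. The factor $|\tau|^{-1/2}$ corrects for nesting, so that almost every vertex is counted equally often. Both can be read off in one traversal of the annotated DAG of Azaïs and Ingels.

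Proposition 12 is compatible with the experimental success of the discriminance. That weight detects subtrees whose presence reveals the class. It misses information carried by how often common subtrees occur.

### 6.2 Limitations

The guaranteed convergence in Theorem 3 is slow, and we do not claim that its rate is sharp. We have assumed bounded degrees, aperiodicity and a common size $n$, and we report no experiments. Proposition 10 concerns the centroid rule only, since an algorithm that learns correlations between counts may compensate for a poor weight.

## Appendix A. Proof of Proposition 1

Let $Z_a(s)=\kappa_as^{-3/2}+O(s^{-5/2})$ be the total $z$-weight at size $s$ and root type $a$. Let $Q_{ab}(j)$ be as in Lemma 8. Define $Q_{abb'}(j)$ in the same way, with an ordered pair of holes.

For each type $b$, fix a derivation $t_b$ with root type $b$. For recursive $a$,
$$\mathbb E_{n,a}N_{t_b}=z(t_b)\,Q_{ab}(n-|t_b|)/Z_a(n).$$
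By the consequences of (3), this equals $n\nu_bz(t_b)+O(1)$, for some analytic $\nu_b\ge0$ independent of $a$. Likewise, the expected number of pairs of disjoint occurrences of $t_b$ and $t_{b'}$ is $n^2\nu_b\nu_{b'}z(t_b)z(t_{b'})+O(n)$, since only $O(n)$ pairs overlap. Therefore
$$Q_{ab}(j)=\kappa_a\nu_bj^{-1/2}+O(j^{-3/2}),\qquad Q_{abb'}(j)=\kappa_a\nu_b\nu_{b'}j^{1/2}+O(j^{-1/2}).\tag{12}$$
These formulas hold trivially if $a$ is not recursive.

The expected proportion of vertices of type $b$ is $\sum_sZ_b(s)Q_{ab}(n-s)/(nZ_a(n))$. The terms with $s>n/2$ contribute $O(n^{-1/2})$. By dominated convergence, the sum tends to $\nu_b\sum_sZ_b(s)$. Summing over $b$ shows that $\pi$ has mass $1$.

A proportion at least $c$ of the vertices is recursive, so $\nu_b>0$ for some recursive $b$. Every $b'$ is reachable from $b$, so $Q_{ab'}(j+j_0)\ge cQ_{ab}(j)$ for some $j_0$. Hence $\nu_{b'}>0$.

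The two statements about $\mathbb EN_B$ now follow from (12). Distinct subtrees of equal size are disjoint. For $s\le n/4$, (12) therefore gives $\mathbb EN_B(N_B-1)=n^2\pi(B)^2(1+O(s/n))$. Thus
$$\operatorname{Var}N_B\le\mathbb EN_B+Cns\,\pi(B)^2\le C\,\mathbb EN_B,$$
because $s\pi(B)\le C$. For $s>n/4$, or for bounded $n$, the count $N_B$ is bounded and the variance estimate is immediate. ∎

## Appendix B. Proof of Proposition 5

We first show that bounds on derivatives yield bounds proportional to $\delta$. Describing a non-identifiable model by an ideal is a standard idea of singular learning theory (Watanabe, 2009).

Each $\pi_\theta(\tau)$ is a polynomial in the finitely many analytic functions $\rho e^{\theta_{\rm rule}}$ and $\nu_a$. Put $d_\tau=\pi_{\theta_1}(\tau)-\pi_{\theta_0}(\tau)$. By Hilbert's basis theorem, there is $R_0$ such that every $d_\tau$ is a combination, with analytic coefficients, of the $d_\tau$ with $|\tau|\le R_0$. Let $\mathcal I$ be the ideal they generate among smooth functions of $(\theta_0,\theta_1)$.

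**Lemma 13.** *There are an integer $k\ge1$ and a compact set $\Theta'$ such that every $F\in\mathcal I$ satisfies $|F|\le C\delta\,\|F\|_{C^k(\Theta'\times\Theta')}$ on $\Theta\times\Theta$.*

**Proof.** An ideal of $C^\infty(\mathbb R^N)$ generated by finitely many real analytic functions is closed (Malgrange, 1966, Chapter VI, Theorem 1.1). Thus $(f_\tau)\mapsto\sum f_\tau d_\tau$ is a continuous surjection of Fréchet spaces onto $\mathcal I$, and so it is open. The image of the set where all $|f_\tau|<1$ on $\Theta\times\Theta$ therefore contains a set $\{F\in\mathcal I:\|F\|_{C^k(\Theta'\times\Theta')}<c\}$. The claim follows by scaling. ∎

Write $\log y-\log x=(y-x)\int_0^1(uy+(1-u)x)^{-1}du$. This shows that $\Lambda(\tau)$ and $\log(\pi_1(s)/\pi_0(s))$ belong to $\mathcal I$. So do $\varphi(t)$ and $\varphi(t)-\varphi(t')$.

By (3) and Cauchy's estimates, $\log(s^{3/2}\pi_\theta(s))$ is bounded in $C^k(\Theta')$, uniformly in $s$. This proves the last assertion of the proposition.

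For the other assertions we use the forgetting property of hidden Markov filters (Baum and Petrie, 1966; Bickel et al., 1998). In the ordered case, let $f_\theta(a;b_1,\dots,b_d)=\rho e^{\theta_{a\to b_1\cdots b_d}}$. In the unordered case, sum this expression over the permutations of the children that give a rule. For an ordered labeled tree $\tau$, define
$$Z_a(\tau)=\sum_{b_1,\dots,b_d}f_\theta(a;b_1,\dots,b_d)\prod_jZ_{b_j}(\tau_j),$$
where all types range over those with the appropriate labels.

The sum $\sum_a\nu_aZ_a(\tau)$ equals $\pi_\theta(\tau)$ in the ordered case. In the unordered case it equals $\pi_\theta(\tau)$ times the number of automorphisms of $\tau$, a factor that cancels in $\Lambda$. So in both cases $\varphi=\psi_{\theta_1}-\psi_{\theta_0}$, where $\psi_\theta$ is the toll of $\log\sum_a\nu_aZ_a$. Lemma 13 and the next lemma complete the proof.

**Lemma 14.** *For some $q\in(0,1)$, $\|\psi(\tau)\|_{C^k(\Theta')}\le CW(\tau)^C$. If $\tau$ and $\tau'$ coincide up to depth $j\ge1$, then*
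$$\|\psi(\tau)-\psi(\tau')\|_{C^k(\Theta')}\le Cq^j\big(W(\tau)+W(\tau')\big)^C.$$

**Proof.** Let $\xi(\tau)=(\log Z_a(\tau))_a$, taken modulo constant vectors, with the norm $\max-\min$. Both $\xi(\tau)$ and $\psi(\tau)$ are smooth functions of $\theta,\xi(\tau_1),\dots,\xi(\tau_d)$. These functions are chosen from a finite list according to the labels of the root and its children.

By condition 3, the relevant coefficients $f_\theta$ lie in an interval $[c,1/c]$ on $\Theta'$, with $c<1$. Hence $\xi$ is bounded. The Jacobian $J_i$ of $\xi(\tau)$ with respect to $\xi(\tau_i)$ is a stochastic matrix. Each of its rows dominates $c^2$ times the probability vector obtained when $f_\theta\equiv1$. Its norm is therefore at most $1-c^2=:q^3$, at every value of the arguments.

A derivative $\partial$ in $\theta$ of order $l\ge1$ satisfies
$$\partial\xi(\tau)=\sum_iJ_i\,\partial\xi(\tau_i)+P.\tag{13}$$
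Here $P$ is a polynomial in the derivatives of the $\xi(\tau_i)$ of orders $1$ to $l-1$, with coefficients smooth in $\theta$ and the $\xi(\tau_i)$. Iterating (13) down the tree bounds $\|\partial\xi(\tau)\|$ by $W(\tau)$ times the largest value of $\|P\|$. By induction on $l$, all derivatives of order at most $k$ are $O(W(\tau)^C)$ on all subtrees. This gives the first bound.

For a vertex $v$ of depth at most $j$, let $E_l(v)$ be the largest norm of a derivative of order $l$ of $\xi(\tau[v])-\xi(\tau'[v])$. Suppose that $v$ has depth less than $j$ and children $v_i$. The mean value theorem and (13) give
$$E_l(v)\le q^3\sum_iE_l(v_i)+M\sum_i\sum_{l'<l}E_{l'}(v_i),\qquad M=C\big(W(\tau)+W(\tau')\big)^C.$$
Put $E=\sum_{l\le k}\epsilon^lE_l$ with $\epsilon=(q^2-q^3)/(kM)$. Then $E(v)\le q^2\sum_iE(v_i)$.

There are at most $q^{-j}W(\tau)$ vertices at depth $j$, and at each of them $E$ is bounded by a polynomial in $W(\tau)+W(\tau')$. Hence $E$, and then each $E_l$, is at most $Cq^j(W(\tau)+W(\tau'))^C$ at depth $1$. The chain rule for $\psi$ gives the second bound. ∎

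## Appendix C. Proof of Proposition 6

The second part of the next lemma is a multitype version of the comparison with the size-biased tree used by Janson (2016).

**Lemma 15.** *For all $p\ge1$ and $\varepsilon>0$, $\mathbb E_{s,a}W^p\le Cs^\varepsilon$. For $s\le s'$, the laws of the derivation cut at depth $j$ under $\mathbb P_{s,a}$ and $\mathbb P_{s',a}$ are within $C(j+1)^5s^{-1/2}$ in total variation.*

**Proof.** We may assume that $a$ is recursive. Let $y_b=\sum_sZ_b(s)$ and $k_b=\kappa_b/y_b$. The law $\mathbb P_a(t)=z(t)/y_a$ is that of a multitype Galton–Watson tree, and $\mathbb P_a(|T|=s)=k_as^{-3/2}+O(s^{-5/2})$. Decomposing at the root and letting $s\to\infty$ shows that $(k_b)$ is a fixed vector of the mean offspring matrix.

Hence $M_j=\sum_{\operatorname{depth}(x)=j}k_{a_x}$ is a martingale. Given the past, its increment is a sum of $O(M_j)$ independent, centered, bounded variables. For $p\ge2$ this gives $\|M_{j+1}\|_p\le\|M_j\|_p+C\|M_j\|_p^{1/2}$, so $\|M_j\|_p\le C(j+1)^2$.

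The number of vertices up to depth $j$ is at most $C\sum_{l\le j}M_l$. It follows that $W_0=\sum_xq^{\operatorname{depth}(x)}$ has all moments under $\mathbb P_a$. Conditioning on the size gives $\mathbb E_{s,a}W_0^p\le Cs^{3/2}$. Summing over subtrees gives $\mathbb E_{s,a}W^p\le Cs^{5/2}$. Since $p$ is arbitrary, Jensen's inequality proves the first claim.

Let $G$ be a possible tree cut at depth $j$, with $|G|\le s/2$ and types $b_1,\dots,b_l$ at depth $j$. Given $G$, the tree has size $s$ exactly when $l$ independent subtree sizes add up to $N=s-|G|+l$. For each $i$, consider the event that the sizes other than the $i$th add up to less than $N/2$, and that the $i$th completes the sum to $N$. These events are disjoint, and the $i$th has probability at least $k_{b_i}s^{-3/2}(1-Cls^{-1/2})$. Thus
$$\mathbb P_{s,a}(G)\ge\hat{\mathbb P}(G)\big(1-C|G|s^{-1/2}\big),\qquad\hat{\mathbb P}(G)=\mathbb P_a(G)M_j/k_a.$$
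The inequality is trivial when $|G|>s/2$. As $\hat{\mathbb P}$ is a probability distribution with $\hat{\mathbb E}|G|\le C(j+1)^5$, the second claim follows. ∎

**Proof of (a).** Let $f(s,b)=\mathbb E_{s,b}\varphi$. For $s\le s'\le2s$, couple the two derivations up to a depth $j=O(\log s)$ with $q^j\le s^{-1/2}$. Proposition 5, Lemma 15 and Hölder's inequality give $|f(s,b)-f(s',b)|\le C\delta s^{-3/8}$. Summing over dyadic scales,
$$f(s,b)=f_b+O(\delta s^{-3/8}),\qquad f_b=O(\delta).$$
For nonrecursive $b$ we take $f_b=0$. In particular, $\bar\varphi=O(\delta)$.

Let $N_{s,b}$ count the subtrees of size $s$ and root type $b$. Then
$$h(n,a)=\sum_{s,b}f(s,b)\big(\mathbb E_{n,a}N_{s,b}-n\pi(s,b)\big).$$
The expected number of vertices of type $b$ is linear in $n$ up to $O(1)$, and Appendix A identifies its slope as $\sum_s\pi(s,b)$. So the constants $f_b$ contribute $O(\delta)$.

By Proposition 1, the bracket is $O(s^{-1/2})$ for $s\le n/2$, and its absolute values for $s>n/2$ add up to $O(\sqrt n)$. The remaining contribution is therefore $O(\delta n^{1/8})$.

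**Proof of (b).** Let $\mathcal G_k$ reveal the types and subtree sizes of all vertices up to depth $k$. Given $\mathcal G_k$, the subtrees at depth $k$ are independent, with laws $\mathbb P_{s_x,a_x}$. For $x$ at depth $k$, put
$$M_{j,x}=\mathbb E[\tilde\varphi_x\mid\mathcal G_{k+j+1}]-\mathbb E[\tilde\varphi_x\mid\mathcal G_{k+j}].$$
Since $\mathbb E[\tilde\varphi_x\mid\mathcal G_k]=0$, we have $\tilde\varphi_x=\sum_{j\ge0}M_{j,x}$.

By (a), $\tilde\varphi_x-\varphi(T[x])$ is $O(\delta s_x^{1/8})$, and it is $\mathcal G_{k+1}$-measurable. For $j\ge1$, compare $T[x]$ with a conditionally independent copy given $\mathcal G_{k+j}$, and apply (5). For $j=0$, use the bound on $|\varphi|$. With Lemma 15, we obtain
$$\mathbb E[M_{j,x}^4\mid\mathcal G_k]^{1/4}\le C\delta q^js_x^{1/8}.\tag{14}$$
The proof of (a) works with any positive exponent in place of $1/8$, so the same is true of (14).

Fix $j$, and list the vertices in breadth-first order. At the step of $x$, reveal the types and subtree sizes of its descendants at distance $j+1$. For this filtration, the $Y_xM_{j,x}$ are martingale differences. Therefore
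$$\Big\|\sum_xY_xM_{j,x}\Big\|_2^2\le C\delta^2q^{2j}\,\mathbb E\sum_xY_x^2s_x^{1/4}.$$
Summing the norms over $j$ proves (7).

Next use (14) with exponent $1/16$. Burkholder's inequality and (6) give
$$\mathbb E\Big(\sum_xM_{j,x}\Big)^4\le Cn\,\mathbb E\sum_xM_{j,x}^4\le C\delta^4q^{4j}n^2.$$
Summing the $L^4$ norms over $j$ proves the fourth moment bound. All of this holds for each root type.

For the last assertion, the sum equals $\sum_vY_v\tilde\Lambda(T[v])$, where $v$ ranges over the roots of the $r$-blocks. Condition on the rest of the tree and on the sizes and root types of the blocks. The terms are then independent and centered. The variance is $\mathbb E\sum_vY_v^2V(T[v])$, and $V(T[v])=\sum_{x\in T[v]}\chi(T[x])$.

**Proof of (c).** Let $F_r=\sum_{x:\,s_x\le r}\tilde\varphi_x$ and $v_r=\sum_{|t|\le r}\pi(t)\chi(t)$. By (b), $|\chi(t)|\le C\delta^2|t|$. So (b) and Proposition 1 give $\mathbb EF_r^2=nv_r+O(\delta^2r^2)$ for $r\le n/2$. By (6) and (7), $\|\tilde\Lambda-F_r\|_2\le C\delta\sqrt n\,r^{-1/8}$. Hence
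$$\big|\mathbb E\tilde\Lambda^2/n-v_r\big|\le C\delta^2\big(r^{-1/8}+r^2/n\big).$$
Letting $n\to\infty$ shows that $v_r$ converges at the stated rate. Now take $r=\lfloor n^{1/3}\rfloor$, and note that $\operatorname{Var}\Lambda=\mathbb E\tilde\Lambda^2+O(\delta^2n^{1/4})$ by (a). ∎

## Appendix D. Proof of Proposition 12

Let $\ell=\log_{12}n$ and fix $\varepsilon\in(0,1/2)$. For $|\tau|\le3\ell$ we have $\pi_i(\tau)\asymp12^{-|\tau|}$. We give the test tree the label law $p(1+ug/\sqrt n)$ with $u\in[-1,1]$, so that $u=\pm1$ gives the two classes. We show that the classifier sees only a small fraction of the labels.

**Small subtrees are discarded.** There are at most $3^s$ shapes of size $s$, each of frequency $3^{-s}$. By Proposition 1 and Chebyshev's inequality, every shape of size $s\le(1-\varepsilon)\ell$ occurs at least $cn3^{-s}$ times in every training tree, except with probability $O(m9^\ell/n)=o(1)$. The occurrences of one shape are disjoint and independently labeled. A given labeling is therefore missed with probability at most $\exp(-cn^\varepsilon)$. With probability tending to $1$, every possible subtree of size at most $(1-\varepsilon)\ell$ thus occurs in every training tree.

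**Large subtrees are rarely matched.** Call a vertex $x$ of the test tree *matched* if $s_x>(1+\varepsilon)\ell$ and $T[x]$ occurs in the training set. By (4), given $T$, this has probability $O(mn^{-\varepsilon})$ if $s_x\le3\ell$. If $s_x>3\ell$, the probability is $O(mn^{3/2}11^{-3\ell})=o(1/n)$. With probability tending to $1$, no vertex of the second kind is matched.

**Intermediate subtrees cover few vertices.** Let $\mathcal U$ be the union of the subtrees with size in $((1-\varepsilon)\ell,(1+\varepsilon)\ell]$, and put $s_+=\lfloor(1+\varepsilon)\ell\rfloor$. The trees of size $s'$ whose root has a child subtree of size $s$ have $\pi$-mass $O(s^{-3/2}(s'-s)^{-3/2})$. Summing (4) over $s'>s_+$, the expected number of $s_+$-blocks of size $s$ is $O(ns^{-3/2}(s_+-s+1)^{-1/2})$. Hence
$$\mathbb E|\mathcal U|\le Cn\sum_{(1-\varepsilon)\ell<s\le s_+}\big(s(s_+-s+1)\big)^{-1/2}\le Cn\big(\sqrt\varepsilon+o(1)\big).$$

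**The visible labels carry little information.** Reveal the training set, the shape of $T$ and the labels in $\mathcal U$. For each $3\ell$-block $B$, also reveal whether the event $E_B$ that it contains a matched vertex occurs. If it does, reveal all the labels of $B$. With probability tending to $1$, these data determine every count that the classifier uses.

Condition on the training set and on the shape, whose laws do not depend on $u$. The data from different blocks are independent, so their Fisher informations about $u$ add up. The score of a fully observed block is a sum of independent centered terms of size $O(n^{-1/2})$, one for each vertex. The score of the revealed data is its conditional expectation.

The terms in $\mathcal U\cap B$ have total variance $O(|\mathcal U\cap B|/n)$. The sum $S$ of the other terms is $O(\ell/\sqrt n)$, and it is centered given the labels in $\mathcal U$. Given those labels, we thus have $\mathbb E[S\mathbf 1_{E_B^c}]=-\mathbb E[S\mathbf 1_{E_B}]$. It follows that the conditional expectation of $S$ given the revealed data has second moment $O(\ell^2\,\mathbb P(E_B)/n)$.

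The expected total information is therefore at most
$$C\,\mathbb E|\mathcal U|/n+C\ell^2mn^{-\varepsilon}\le C\sqrt\varepsilon+o(1),$$
uniformly in $u$. The total variation distance between $u=-1$ and $u=1$ is at most half the integral of the square root of the Fisher information. The error of the classifier is thus within $C\varepsilon^{1/4}+o(1)$ of $1/2$, where $C$ does not depend on $\varepsilon$. Let $\varepsilon\to0$. ∎

## References

- K. Abraham, Z. Naulet and E. Gassiat. Fundamental limits for learning hidden Markov model parameters. arXiv:2106.12936, 2021. (For two-state hidden Markov chains, this paper compares the Kullback–Leibler divergence with a distance between short marginals, as Proposition 7 does for trees.)
- D. Aldous. Asymptotic fringe distributions for general families of random trees. *Annals of Applied Probability*, 1991.
- R. Azaïs and B. Henry. Maximum likelihood estimation for spinal-structured trees. arXiv:2101.05099, 2021.
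- R. Azaïs and F. Ingels. The weight function in the subtree kernel is decisive. *Journal of Machine Learning Research*, 2020.
- M.-F. Balcan, A. Blum and N. Srebro. A theory of learning with similarity functions. *Machine Learning*, 2008.
- L. Baum and T. Petrie. Statistical inference for probabilistic functions of finite state Markov chains. *Annals of Mathematical Statistics*, 1966.
- D. Beck, T. Cohn, C. Hardmeier and L. Specia. Learning structural kernels for natural language processing. *Transactions of the ACL*, 2015.
- K. Bharath, P. Kambadur, D. Dey, A. Rao and V. Baladandayuthapani. Statistical tests for large tree-structured data. *Journal of the American Statistical Association*, 2017.
- P. Bickel, Y. Ritov and T. Rydén. Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Annals of Statistics*, 1998.
- W. Campbell, J. Campbell, D. Reynolds, D. Jones and T. Leek. Phonetic speaker recognition with support vector machines. *NIPS*, 2003.
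- M. Collins and N. Duffy. Convolution kernels for natural language. *NIPS*, 2001.
- M. Drmota. *Random Trees*. Springer, 2009.
- M. Drmota, É. Fusy, M. Kang, V. Kraus and J. Rué. Asymptotic study of subcritical graph classes. *SIAM Journal on Discrete Mathematics*, 2011.
- T. Jaakkola and D. Haussler. Exploiting generative models in discriminative classifiers. *NIPS*, 1998.
- S. Janson. Asymptotic normality of fringe subtrees and additive functionals in conditioned Galton–Watson trees. *Random Structures & Algorithms*, 2016.
- B. Malgrange. *Ideals of Differentiable Functions*. Oxford University Press, 1966.
- T. Matsuzaki, Y. Miyao and J. Tsujii. Probabilistic CFG with latent annotations. *ACL*, 2005.
- D. H. Nguyen, C. H. Nguyen and H. Mamitsuka. Learning subtree pattern importance for Weisfeiler–Lehman based graph kernels. *Machine Learning*, 2021.
- D. Ralaivaosaona, M. Šileikis and S. Wagner. A central limit theorem for almost local additive tree functionals. *Algorithmica*, 2020.
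- C. Saunders, J. Shawe-Taylor and A. Vinokourov. String kernels, Fisher kernels and finite state automata. *NIPS*, 2002.
- S. V. N. Vishwanathan and A. Smola. Fast kernels for string and tree matching. *NIPS*, 2002.
- S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.
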